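\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{(\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{\Large\bf Multiple Maxima of the Likelihood in Linear\\
Simultaneous Equation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A simultaneous equation model relates several responses to each other and
to exogenous regressors. We consider linear models with linear restrictions
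within each equation, coefficients that satisfy the rank condition for
identification, and normal errors whose covariance matrix is unrestricted
and may differ between samples. We determine exactly which of these models
have, whenever they are correctly specified, a likelihood function that is
unimodal with probability tending to one. Suppose there is one sample, or
several samples whose regressors have the same second moments up to
$O(n^{-1/2})$. Then the criterion is that whenever the space of optimal
instruments of an equation depends on the parameters, it is nested with the
corresponding space of every other equation. For zero restrictions this can
be checked by bipartite matching. The criterion fails for a supply and
demand system with two overidentified equations. If the limiting second
moments may differ between samples, the criterion becomes that no
instrument space depends on the parameters.
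\end{abstract}

\section{Introduction}

A linear simultaneous equation model for a vector $y$ of $p$ responses and
a vector $z$ of $q$ exogenous regressors postulates that
\begin{equation}\label{eq:model}
  By=\Gamma z+\varepsilon,\qquad \varepsilon\sim N_p(0,\Omega).
\end{equation}
Each row of $(B,\Gamma)$ obeys known linear restrictions, and $\Omega$ is
an arbitrary positive definite matrix \citep{krl}. We allow the data to
come in $m\ge1$ samples that share $(B,\Gamma)$ but have their own error
covariance matrices.

For $p=q=1$, $z=1$ and $m=2$, we obtain the null model of the
Behrens-Fisher problem. \citet{drton} proved that if this model is true,
then its likelihood function is unimodal with probability tending to one.
He asked how far this extends to more complicated models. Positive answers
are known for the multivariate Behrens-Fisher problem \citep{buot} and for
bivariate seemingly unrelated regressions \citep{dr}. With one sample and a
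single restricted equation, the maximization is an eigenvalue problem
\citep{ar}. In a related direction, \citet{zur} show for linear covariance
models that the global maximum is likely to lie in a region of concavity
when the sample is large. Multimodality is accordingly often attributed to
small samples or to lack of fit \citep{der,sundberg}.

In this paper we answer the question for every model of the form
(\ref{eq:model}), taking as parameters the coefficients that satisfy the
rank condition for identification. Feedback between the equations is
allowed. The expected values of the variables in an equation are linear
functions of $z$, and we call their span the \emph{instrument space} of the
equation. Suppose that the second moments of the regressors converge, at
rate $n^{-1/2}$, to the same limit in all samples. Then the likelihood is
asymptotically unimodal under every true distribution if and only if each
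instrument space that depends on the parameters is nested with all the
others (Theorem~\ref{thm:common}). If this condition fails, then for almost
all true coefficients there is an open set of error covariances and
regressor moments for which the probability of multimodality tends to one.
For zero restrictions the condition is combinatorial
(Proposition~\ref{prop:matching}). If the limiting moments may differ
between samples, then the necessary and sufficient condition is that no
instrument space depends on the parameters (Theorem~\ref{thm:unequal}).

The positive results start by pairing the score with the estimation error,
an idea that \citet{as} used for ARMA models. Here this does not suffice,
because the likelihood equations can have inconsistent solutions even if
the likelihood is unimodal. The non-optimal eigenvectors in \citet{ar} are
examples. We show that at an inconsistent solution a certain angle is close
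to a right angle (Proposition~\ref{prop:error}). At a local maximum, such
an angle reacts very strongly to the data
(Proposition~\ref{prop:gradient}). The data with an inconsistent local
maximum therefore form a thin set, whose probability vanishes for the same
reason as that of the cuspidal region in \citet{drton}.

Our results concern a fixed model and a growing sample. The multimodal
examples have strongly unequal precision in different directions, and we do
not address how often such situations arise in practice. They do show that
in standard econometric models a second local maximum can persist in
arbitrarily large samples without any misspecification.

\section{The likelihood equations}

Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm, and coefficient
vectors are rows. We use three facts about semialgebraic sets; see
\citet{dries}.
\begin{itemize}
\item[(S1)] An unbounded semialgebraic set contains a $C^1$ curve that
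  tends to infinity and has monotone coordinates.
\item[(S2)] The members of a semialgebraic family of sets have a bounded
  number of connected components, and a point can be selected
  semialgebraically from each non-empty member.
\item[(S3)] A semialgebraic map on a subset of $\R^N$ is defined and $C^1$
  in a neighbourhood of Lebesgue almost every point of its domain.
\end{itemize}

\subsection{The reduced form}

A model is specified by linear subspaces
$L_1,\dots,L_p\subseteq\R^p\times\R^q$. The $j$th row $v_j=(b_j,\gamma_j)$
of $(B,\Gamma)$ lies in $L_j$, and $B$ is invertible. For a $p\times q$
matrix $\Pi$, define the linear map
\[
  \rho_\Pi:\R^p\times\R^q\to\R^q,\qquad \rho_\Pi(b,\gamma)=b\Pi-\gamma .
\]
If $\Pi=B^{-1}\Gamma$ is the \emph{reduced form}, then
$\ker\rho_\Pi=\spn(v_1,\dots,v_p)$. The \emph{rank condition} requires that
$L_j\cap\ker\rho_\Pi=\R v_j$ for all $j$, so that $\Pi$ determines every
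equation up to scale. Let $\cP$ be the set of reduced forms of all
$(B,\Gamma)$ that satisfy this condition. We assume $\cP\ne\emptyset$. A
statement holds for \emph{generic} $\Pi$ if it holds whenever $(B,\Gamma)$
avoids some proper algebraic subset of $L_1\times\dots\times L_p$.

The \emph{instrument space} of equation $j$ at $\Pi\in\cP$ is
\[
  D_j(\Pi)=\rho_\Pi(L_j)\subseteq\R^q .
\]
Its dimension is always $\dim L_j-1$. Differentiating $\rho_\Pi(v_j)=0$
gives $b_j\dot\Pi=-\rho_\Pi(\dot v_j)$. Thus the map from the lines
$\R v_1,\dots,\R v_p$ to $\Pi$ is an immersion. Its inverse is continuous
because the lines are kernels of maps of constant rank. Hence $\cP$ is a
smooth semialgebraic submanifold of $\R^{p\times q}$, with tangent space
\begin{equation}\label{eq:tangent}
  T_\Pi=\{\Delta\mid b_j\Delta\in D_j(\Pi)\text{ for }j=1,\dots,p\}.
\end{equation}

Sample $g\in\{1,\dots,m\}$ consists of $n_g\ge p+q$ independent
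observations from $N_p(\Pi z,\Psi_g)$, where $\Psi_g=B^{-1}\Omega_gB^{-T}$.
The parameters are $\Pi\in\cP$ and the positive definite matrices
$\Psi_1,\dots,\Psi_m$. The regressors are non-random, and the average $M_g$
of $zz^T$ over sample $g$ is positive definite. Put $n=\sum n_g$ and
$w_g=n_g/n$. Let $\hat\Pi_g$ and $\hat\Psi_g$ be the unrestricted maximum
likelihood estimates in sample $g$. We collect the data and the design in
the vectors
\[
  \omega=(\hat\Pi_g,\hat\Psi_g)_{g\le m}\in\R^N,\qquad
  \mu=(w_g,M_g)_{g\le m},
\]
where symmetric matrices are represented by their upper triangles.

For fixed $\Pi$, the likelihood has a unique critical point in $\Psi_g$,
namely the maximizer
\[
  R_g=\hat\Psi_g+(\Pi-\hat\Pi_g)M_g(\Pi-\hat\Pi_g)^T .
\]
Solutions to the likelihood equations and local maxima of the likelihood
therefore correspond to critical points and local minima, respectively, of
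\[
  f(\Pi)=\sum_g w_g\log\det R_g,\qquad \Pi\in\cP .
\]
A point $\Pi$ is critical if and only if
\begin{equation}\label{eq:score}
  G:=\sum_g w_gR_g^{-1}(\Pi-\hat\Pi_g)M_g
  \quad\text{is orthogonal to }T_\Pi .
\end{equation}
For $m=1$ this is the instrumental variable form of the likelihood
equations found by \citet{hausman}.

\begin{proposition}\label{prop:bounded}
  Let $(\omega,\mu)$ range over a compact box on which all $w_g$ are
  positive and all $\hat\Psi_g$ and $M_g$ are positive definite. Then the
  critical points of $f$ are uniformly bounded.
\end{proposition}
\begin{proof}
  Condition (\ref{eq:score}) is semialgebraic. If the claim fails, then
  (S1) gives a curve of triples $(\omega,\mu,\Pi)$ satisfying
  (\ref{eq:score}) with $\|\Pi\|\to\infty$, and so $f\to\infty$. Its
  projection to the box has finite length.

  The partial derivatives of $f$ with respect to $\hat\Pi_g$, $\hat\Psi_g$
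  and $M_g$ are bounded, because $R_g$ dominates each of its two summands.
  The partial derivative with respect to $w_g$ is $\log\det R_g$. All
  these logarithms are bounded below, so each is $O(1+|f|)$. The derivative
  in $\Pi$ vanishes along the curve. Thus
  $|\dot f|\le C(1+|f|)\,\|(\dot\omega,\dot\mu)\|$, and $f$ stays bounded
  by Gronwall's inequality. This is a contradiction.
\end{proof}

\subsection{Instrument spaces}

\begin{definition}
  Equation $j$ is rigid if $D_j(\Pi)$ is the same for all $\Pi\in\cP$. We
  write $i\preceq j$ if $D_i(\Pi)\subseteq D_j(\Pi)$ for all $\Pi\in\cP$.
  Equations $i$ and $j$ are nested if $i\preceq j$ or $j\preceq i$.
\end{definition}

Our main criterion is the following condition.
\begin{itemize}
\item[(C)] \emph{Every equation that is not rigid is nested with every
    other equation.}
\end{itemize}

The derivative of the subspace $D_j$ vanishes at $\Pi$ if and only if
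\begin{equation}\label{eq:rigid}
  b\Delta\in D_j(\Pi)\quad\text{for all }(b,\gamma)\in L_j
  \text{ and all }\Delta\in T_\Pi .
\end{equation}
So (\ref{eq:rigid}) holds everywhere if $j$ is rigid. Conversely, if it
holds everywhere, then $\rho_\Pi(L_j)$ lies in a fixed space of dimension
$\dim L_j-1$ on an open set of parameters. This inclusion is a rational
identity in $(B,\Gamma)$, so it extends to all of $\cP$ and $j$ is rigid.

A failure of (\ref{eq:rigid}), or of an inclusion
$D_i(\Pi)\subseteq D_j(\Pi)$, means that some matrix of rational functions
has rank above $\dim L_j-1$. A failure at one point therefore implies
failure at generic points.

Consider now zero restrictions, where $L_j$ consists of the vectors
supported on a set $S_j$ of variables. We may number the responses such
that $y_j\in S_j$. Draw an arrow $i\to j$ if $y_i\in S_j$ and $i\neq j$.
For a set $F$ of variables, let $\nu(F)$ be the largest number of equations
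that can be matched to distinct variables, with equation $j$ matched to a
variable in $S_j\setminus F$.

\begin{proposition}\label{prop:matching}
  Under zero restrictions, $i\preceq j$ if and only if
  $|S_i\setminus S_j|+\nu(S_i\cup S_j)=p-1$. Equation $j$ is rigid if and
  only if $i\preceq j$ for every $i$ with a directed path to $j$.
\end{proposition}
\begin{proof}
  The columns of $(B,\Gamma)$ outside $F$ have generic rank $\nu(F)$
  \citep{edmonds}. So the vectors in $\ker\rho_\Pi$ that are supported on
  $F$ generically form a space of dimension $p-\nu(F)$. For
  $F=S_i\cup S_j$, it follows that $D_i+D_j$ has generic dimension
  $|F|-p+\nu(F)$. Comparison with $\dim D_j=|S_j|-1$ gives the first claim.

  By (\ref{eq:tangent}), condition (\ref{eq:rigid}) says that
  $D_i\subseteq D_j$ whenever $(B^{-1})_{li}\ne0$ for some $y_l\in S_j$.
  Generically, this entry is non-zero exactly when $i=l$ or there is a
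  directed path from $i$ to $l$. This gives the second claim.
\end{proof}

We return to general restrictions and assume (C) for the rest of this
section. Write $i\prec j$ if $i\preceq j$ and $\dim D_i<\dim D_j$. Join two
equations if neither $i\prec j$ nor $j\prec i$, and call the connected
components of this graph \emph{blocks}. Suppose $i\prec j$ lie in different
blocks and $i'$ is joined to $i$. Then $i'\prec j$, because $j\prec i'$
would imply $i\prec i'$. The same argument applies on the side of $j$. The
blocks can thus be numbered $I_1,\dots,I_s$ such that $i\prec j$ whenever
$i$ lies in an earlier block than $j$.

If one member of a block is nested with all equations, then its neighbours
have the same instrument space, and so does the whole block. We call such a
block \emph{simple}. By (C), any other block is \emph{rigid}, meaning that
all its members are rigid. Put $J_a=I_1\cup\dots\cup I_a$ and
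\[
  Y_a=\bigcap_{j\in I_a}D_j,\qquad Z_a=\sum_{j\in I_a}D_j,\qquad
  \cB_a=\spn(b_j\mid j\in J_a),\qquad V_a=\sum_{j\in J_a}L_j .
\]
The first three spaces are functions of $\Pi$. We set $Z_0=0$ and
$\cB_0=0$. Then $Z_{a-1}\subseteq Y_a\subseteq Z_a$, with $Y_a=Z_a$ for a
simple block. Let $P_a$ be the orthogonal projection of $\R^q$ onto $Z_a$,
acting on row vectors from the right.

\begin{lemma}\label{lem:blocks}
  Assume (C), and let $\Pi\in\cP$.
  \begin{enumerate}  \item If $I_a$ is rigid, then $\cB_a$ does not depend on $\Pi$.
  \item If $I_a$ is simple, then
    $V_a\cap\ker\rho_\Pi=\spn(v_j\mid j\in J_a)$.
  \item Every $\Delta\in T_\Pi$ is an orthogonal sum
    $\Delta_1+\dots+\Delta_s$ such that $\Pi+t\Delta_a\in\cP$ for all $a$
    and all small $|t|$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  We first note that
  \begin{equation}\label{eq:member}
    bT_\Pi\subseteq D_k(\Pi)\text{ for some }k\in I_a
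    \quad\Longrightarrow\quad b\in\cB_a(\Pi).
  \end{equation}
  Indeed, write $b=\sum c_lb_l$. By (\ref{eq:tangent}), $bT_\Pi$ contains
  $D_l$ whenever $c_l\ne0$, and $D_l$ is strictly larger than $D_k$ for
  $l\notin J_a$.

  (i) Let $(b,\gamma)\in L_j$ with $j\in J_a$. There is $k\in I_a$ with
  $j\preceq k$, so $\rho_\Pi(b,\gamma)$ stays in the fixed space $D_k$ as
  $\Pi$ varies. Differentiation and (\ref{eq:member}) give
  $b\in\cB_a(\Pi)$. Hence $\cB_a(\Pi)$ is the span of all such $b$.

  (ii) The space $\rho_\Pi(V_a)=Z_a$ has constant dimension. Any
  $v=(b,\gamma)\in V_a\cap\ker\rho_\Pi$ therefore extends smoothly to nearby
  reduced forms while staying in this intersection. Differentiation in the
  direction $\Delta$ gives $b\Delta=-\rho_\Pi(\dot v)\in Z_a$. So
  $b\in\cB_a$ by (\ref{eq:member}), and $v=(b,b\Pi)$ lies in the stated
  span.

  (iii) The rows of $\Delta$ lie in $Z_s$, so $\Delta$ is the orthogonal sum
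  of the matrices $\Delta_a=\Delta(P_a-P_{a-1})$. For $j\in J_{a-1}$ we have
  $b_j\Delta_a=0$. For $j\in I_a$ we have $b_j\Delta_a\in D_j$ because
  $Z_{a-1}\subseteq D_j\subseteq Z_a$. For later $j$ the same holds because
  $Z_a\subseteq D_j$. Thus $\Delta_a\in T_\Pi$.

  Let $\Pi'=\Pi+t\Delta_a$. If $j\in J_{a-1}$, then $v_j\in\ker\rho_{\Pi'}$.
  For any other $j$, either $Z_a\subseteq D_j$, or $j$ is rigid and
  (\ref{eq:rigid}) applies. In both cases
  $\rho_{\Pi'}(L_j)\subseteq D_j(\Pi)$. So $L_j\cap\ker\rho_{\Pi'}\ne0$ for
  every $j$. For small $|t|$ this intersection is a line close to $\R v_j$,
  and hence $\Pi'\in\cP$.
\end{proof}

\subsection{Finite-sample bounds}\label{sec:bounds}

Fix true parameters $\Pi^*\in\cP$ and $\Psi_g^*$. Let
$v_j^*=(b_j^*,\gamma_j^*)$ be the true equations, $\cB_a^*=\cB_a(\Pi^*)$
and $\omega^*=(\Pi^*,\Psi_g^*)_{g\le m}$. In this subsection we assume, in
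addition to (C), that the $w_g$ are bounded below by a positive constant
and that
\begin{equation}\label{eq:cube}
  \|\omega-\omega^*\|_\infty\le r,\qquad \|M_g-I\|\le r
  \quad(g=1,\dots,m),
\end{equation}
for a sufficiently small $r>0$. Constants $C$ depend only on the model, the
true parameters and the lower bound on the $w_g$.

For a critical point $\Pi$, put
\[
  E=\Pi-\Pi^*,\qquad K=\sum_g w_gR_g^{-1}.
\]
By Proposition~\ref{prop:bounded}, the matrices $E$, $R_g^{\pm1}$ and
$K^{\pm1}$ are bounded. Equip row vectors in $\R^p$ with the inner product
$\langle b,b'\rangle=bK^{-1}b'^T$, and column vectors with the dual inner
product $u^TKu'$. Let $\sigma_a$ be the cosine of the largest principal
angle between $\cB_a(\Pi)$ and $\cB_a^*$. Set $\sigma_0=1$ and
$\tau_a=\min(\sigma_0,\dots,\sigma_a)$.

\begin{proposition}\label{prop:error}
  Under these assumptions, every critical point satisfies
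  $\tau_{a-1}\|EP_a\|\le Cr$ for $a=1,\dots,s$. Moreover, $E=EP_s$.
\end{proposition}
\begin{proof}
  We have the identities
  \begin{equation}\label{eq:rows}
    b_j^*E=\rho_\Pi(v_j^*)\in D_j(\Pi),\qquad
    b_jE=-\rho_{\Pi^*}(v_j)\in D_j(\Pi^*).
  \end{equation}
  The first one shows that $E=EP_s$. Since $G=KE+O(r)$, equation
  (\ref{eq:score}) gives
  \begin{equation}\label{eq:test}
    |\tr(\Delta^TKE)|\le Cr\|\Delta\|\qquad\text{for all }\Delta\in T_\Pi .
  \end{equation}
  Write $P_a-P_{a-1}=P'+P''$, where $P'$ projects onto
  $Y_a\cap Z_{a-1}^\perp$ and $P''$ projects onto $Z_a\cap Y_a^\perp$.

  Let $\Phi$ be the $K$-orthogonal projection of column vectors onto the
  annihilator of $\cB_{a-1}(\Pi)$, and let $\Delta=\Phi EP'$. Then
  $b_j\Delta=0$ for $j\in J_{a-1}$, and $b_j\Delta\in Y_a\subseteq D_j$ for
  all other $j$. So $\Delta\in T_\Pi$. As
  $\tr(\Delta^TKE)=\tr(\Delta^TK\Delta)$, we get $\|\Delta\|\le Cr$ from
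  (\ref{eq:test}). By (\ref{eq:rows}), the columns of $EP'$ lie in the
  annihilator of $\cB_{a-1}^*$. Two subspaces of equal dimension have the
  same largest principal angle as their annihilators. Therefore $\Phi$
  retains at least the fraction $\sigma_{a-1}$ of the length of each of
  these columns, and $\sigma_{a-1}\|EP'\|\le Cr$.

  If $I_a$ is simple, then $P''=0$. Otherwise $Y_a$, $Z_a$ and the $D_j$
  with $j\in I_a$ are the same at $\Pi$ and at $\Pi^*$. The second identity
  in (\ref{eq:rows}) then shows that $b_jEP''$ is zero for $j\in J_{a-1}$
  and lies in $D_j$ for $j\in I_a$. For later $j$ it lies in
  $Z_a\subseteq D_j$. So $EP''\in T_\Pi$, and (\ref{eq:test}) gives
  $\|EP''\|\le Cr$. The claim follows by summing over the first $a$ blocks.
\end{proof}

Thus a solution far from $\Pi^*$ has a small $\sigma_a$. We show next that
at a local maximum of the likelihood, a small $\sigma_a$ changes rapidly
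with the data. Unit vectors $b\in\cB_a(\Pi)$ and $b^*\in\cB_a^*$ form a
\emph{principal pair} if
\begin{equation}\label{eq:pair}
  b^*-\sigma_ab\perp\cB_a(\Pi),\qquad b-\sigma_ab^*\perp\cB_a^* .
\end{equation}
Such a pair exists by the singular value decomposition, and
$\sigma_a=\langle b,b^*\rangle$.

\begin{proposition}\label{prop:gradient}
  Keep the above assumptions and fix $\mu$. Let $\Pi$ be a non-degenerate
  local minimum of $f$. Suppose that $\Pi$ and a principal pair $(b,b^*)$
  are $C^1$ functions of the data near $\omega$. If
  $\sigma_a\le\tau_{a-1}/2$ at $\omega$, then
  \[
    \|\nabla_\omega\sigma_a\|\ge\frac{\tau_{a-1}^2}{Cr}.
  \]
\end{proposition}
\begin{proof}
  We may assume $\tau_{a-1}>0$. As $\sigma_a<1$, the block $I_a$ is simple
  by Lemma~\ref{lem:blocks}(i).

  \emph{Step 1: A Hessian bound.} Freeze the $R_g$ at their values at $\Pi$,
  and let
  \[
    Q(\Pi')=\tfrac12\sum_gw_g
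    \tr\big[R_g^{-1}(\Pi'-\hat\Pi_g)M_g(\Pi'-\hat\Pi_g)^T\big].
  \]
  The gradient of $Q$ at $\Pi$ is $G$. Concavity of $\log\det$ gives
  $f(\Pi')-f(\Pi)\le2[Q(\Pi')-Q(\Pi)]$. Hence $\Pi$ is a local minimum of
  $Q$ on $\cP$, and the Hessian $H:T_\Pi\to T_\Pi$ of $Q|_{\cP}$ is positive
  semidefinite. Let $|\cdot|_H$ be the seminorm it defines. In each
  direction $\Delta_a$ from Lemma~\ref{lem:blocks}(iii), the Hessian can be
  computed along a straight line, which gives
  $|\Delta_a|_H\le C\|\Delta_a\|$. The triangle inequality now yields
  $\|H\|\le C$, however strongly $\cP$ is curved at $\Pi$.

  \emph{Step 2: Moving the local minimum.} Given $\Delta\in T_\Pi$, define a
  direction $\dot\omega$ as follows. Move $\hat\Pi_1$ with velocity
  $w_1^{-1}R_1(H\Delta)M_1^{-1}$ and keep the other $\hat\Pi_g$ fixed. Move
  each $\hat\Psi_g$ such that $R_g$ has derivative zero when $\Pi$ moves with
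  velocity $\Delta$. By Step~1, $\|\dot\omega\|\le C\|\Delta\|$.

  Along $(\dot\omega,\Delta)$, the tangential part of $G$ has derivative
  $H\Delta-H\Delta=0$. Since $\Pi$ is non-degenerate, the linearized
  likelihood equations determine $\dot\Pi$ from $\dot\omega$. So in the
  direction $\dot\omega$ we have $\dot\Pi=\Delta$ and $\dot K=0$.

  \emph{Step 3: The choice of $\Delta$.} Let $d$ be the distance from $b$ to
  $\cB_{a-1}(\Pi)$. Project $b$ and its nearest point in $\cB_{a-1}(\Pi)$
  onto $\cB_{a-1}^*$. The first projection has length at most $\sigma_a$,
  and the second has length at least $\sigma_{a-1}(1-d)$. Hence
  $\sigma_a+d\ge\sigma_{a-1}-d$, and $d\ge\tau_{a-1}/4$. There is thus a
  column vector $u$ with
  \[
    \cB_{a-1}(\Pi)\,u=0,\qquad bu=1,\qquad \|u\|\le C/\tau_{a-1}.
  \]
  By (\ref{eq:rows}), $b^*E\in Z_a=Y_a$. Therefore $\Delta=-u\,b^*E$ lies in
  $T_\Pi$, and Proposition~\ref{prop:error} gives
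  $\|\Delta\|\le Cr/\tau_{a-1}^2$.

  Differentiate in the corresponding direction $\dot\omega$. The vector
  $v=(b,b\Pi)$ stays in $V_a\cap\ker\rho_\Pi$, and $v^*=(b^*,b^*\Pi^*)$ lies
  in $V_a$. We find
  \[
    \rho_\Pi(\dot v)=-b\Delta=b^*E=\rho_\Pi(v^*).
  \]
  By Lemma~\ref{lem:blocks}(ii), $\dot b-b^*\in\cB_a(\Pi)$. Also
  $\dot b^*\in\cB_a^*$. Since $\dot K=0$ and both vectors have unit length,
  (\ref{eq:pair}) gives
  \[
    \dot\sigma_a=\langle\dot b,\,b^*-\sigma_ab\rangle
    +\langle\dot b^*,\,b-\sigma_ab^*\rangle=1-\sigma_a^2\ge3/4 .
  \]
  The claim follows because $\|\dot\omega\|\le Cr/\tau_{a-1}^2$.
\end{proof}

\section{Large-sample results}

From now on the data are drawn from the model, with true parameters
$\Pi^*\in\cP$ and $\Psi_1^*,\dots,\Psi_m^*$. We let $n\to\infty$ such that
\begin{equation}\label{eq:regime}
  w_g\to w_g^*>0,\qquad M_g=M_g^*+O(n^{-1/2}),
\end{equation}
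with $M_g^*$ positive definite. Then $f$ and its derivatives converge in
probability, uniformly on compact sets, to
\[
  f^*(\Pi)=\sum_gw_g^*\log\det\big[\Psi_g^*
  +(\Pi-\Pi^*)M_g^*(\Pi-\Pi^*)^T\big]
\]
and its derivatives. The function $f^*$ has a non-degenerate minimum at
$\Pi^*$. Moreover, for some $c>0$ and with probability tending to one,
$\log\det R_g-\log\det\hat\Psi_g\ge\log(1+c\|\Pi-\hat\Pi_g\|^2)$ for all
$\Pi$. Strict convexity in a chart thus gives the following local
statement.
\begin{itemize}
\item[(L)] There are arbitrarily small neighbourhoods of $\Pi^*$ in which,
  with probability tending to one, $f$ has exactly one critical point. This
  point is the global minimum of $f$ on $\cP$.
\end{itemize}

\subsection{The classification}

The assumption on the regressors in the first theorem is void if $m=1$.

\begin{theorem}\label{thm:common}
  Suppose that (\ref{eq:regime}) holds with $M_1^*=\dots=M_m^*=M^*$.
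  \begin{enumerate}
  \item If (C) holds, then for all true parameters and all $M^*$, the
    probability that the likelihood function has exactly one local maximum,
    and that this maximum is global, tends to one.
  \item If (C) fails, then for generic $\Pi^*$ there is a non-empty open
    set of $(\Psi_1^*,\dots,\Psi_m^*,M^*)$ for which the probability of at
    least two local maxima tends to one.
  \end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:unequal}
  Let $m\ge2$, and suppose that (\ref{eq:regime}) holds.
  \begin{enumerate}
  \item If all equations are rigid, then for all true parameters and all
    $M_1^*,\dots,M_m^*$, the probability that the global maximum is the only
    solution to the likelihood equations tends to one.
  \item If some equation is not rigid, then for generic $\Pi^*$ there is a
    non-empty open set of $(\Psi_g^*,M_g^*)_{g\le m}$ for which the
    probability of at least two local maxima tends to one.
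  \end{enumerate}
\end{theorem}

It is customary to set one coefficient of each equation equal to one, which
replaces $\cP$ by an open subset. Both theorems remain valid, because the
second maximum constructed below can be placed arbitrarily close to
$\Pi^*$.

\subsection{Unimodality}

We need an elementary volume estimate of the kind studied in
\citet{yomdin}.

\begin{lemma}\label{lem:volume}
  Let $\phi(\omega,\mu)$ be a semialgebraic function. There is a constant
  $C$ such that the following holds for all $\mu$, all $\eta,\lambda,r>0$
  and every cube in $\R^N$ of side $2r$. The points of the cube near which
  $\phi(\cdot,\mu)$ is $C^1$, and at which $|\phi|\le\eta$ and
  $\|\nabla_\omega\phi\|\ge\lambda$, have volume at most
  $Cr^{N-1}\eta/\lambda$.
\end{lemma}
\begin{proof}
  At each such point, $|\partial_i\phi|\ge\lambda/\sqrt N$ for some $i$. Fix
  $i$ and a line parallel to the $i$th axis. By (S2), the number of isolated
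  solutions to $\phi=t$ on the line is at most a constant $C_0$ that does
  not depend on $t$, $\mu$ or the line. By a change of variables, the
  relevant points of the line have total length at most
  $2C_0\eta\sqrt N/\lambda$. Apply Fubini's theorem and sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:common}(i)]
  After a linear change of $z$, we may assume $M^*=I$.

  Varying $\hat\Pi_1$, and adjusting $\hat\Psi_1$ to keep $R_1$ fixed, moves
  $G$ in an arbitrary direction. By the parametric transversality theorem,
  for each $\mu$ and almost all $\omega$, all critical points of $f$ are
  non-degenerate. As $\omega$ has a density, this holds almost surely.

  The triples $(\omega,\mu,\Pi)$ in which $\Pi$ is a non-degenerate local
  minimum form a semialgebraic set with discrete fibres over $(\omega,\mu)$.
  By (S2), this set is the union of the graphs of finitely many
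  semialgebraic maps $\Pi(\omega,\mu)$. For each map and each $a$, choose a
  principal pair semialgebraically. By (S3), for each $\mu$ all these maps
  are $C^1$ near almost every $\omega$ at which they are defined.

  Fix a large $\kappa$ and $\delta\in(0,1/2]$, and set
  \[
    r=\kappa/\sqrt n,\qquad \eta_0=1,\qquad \eta_a=\delta\eta_{a-1}^2 .
  \]
  For large $n$, the results of Section~\ref{sec:bounds} apply to all
  $\omega$ in the cube (\ref{eq:cube}). Call such an $\omega$ \emph{bad} if
  some local minimum has $\sigma_a<\eta_a$ for some $a$. For the first such
  $a$ we have $\tau_{a-1}\ge\eta_{a-1}$ and $\sigma_a\le\tau_{a-1}/2$.
  Outside a null set, Proposition~\ref{prop:gradient} then gives
  $\|\nabla_\omega\sigma_a\|\ge\eta_{a-1}^2/(Cr)$. Apply
  Lemma~\ref{lem:volume} to each of the finitely many functions $\sigma_a$.
  The bad set is seen to have volume at most
  \[
    C\sum_ar^N\eta_a/\eta_{a-1}^2\le C'\delta r^N .
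  \]

  The matrices $\hat\Pi_g$ are normal, the matrices $n_g\hat\Psi_g$ are
  Wishart, and all of them are independent. The density of
  $\sqrt n(\omega-\omega^*)$ therefore converges locally uniformly to a
  normal density. So for large $n$ the bad set has probability at most
  $C_\kappa\delta$, where $C_\kappa$ does not depend on $\delta$ or $n$.

  If $\omega$ lies in the cube and is not bad, then
  Proposition~\ref{prop:error} places every local minimum within
  $Cr/\eta_{s-1}=o(1)$ of $\Pi^*$. By (L), the probability that the
  conclusion of the theorem fails has upper limit at most
  \[
    C_\kappa\delta+\limsup_{n\to\infty}
    P\big(\sqrt n\,\|\omega-\omega^*\|_\infty>\kappa\big).
  \]
  Let $\delta\to0$ and then $\kappa\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unequal}(i)]
  Let $\Pi$ be a critical point and $E=\Pi-\Pi^*$. For every $j$,
  $b_jE=-\rho_{\Pi^*}(v_j)$ lies in $D_j(\Pi^*)=D_j(\Pi)$. So $E\in T_\Pi$,
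  and (\ref{eq:score}) gives
  \[
    \sum_gw_g\tr(R_g^{-1}EM_gE^T)
    =\sum_gw_g\tr\big[R_g^{-1}(\hat\Pi_g-\Pi^*)M_gE^T\big].
  \]
  For $\omega$ near $\omega^*$, Proposition~\ref{prop:bounded} bounds the
  $R_g$, and so $\|E\|\le C\max_g\|\hat\Pi_g-\Pi^*\|$. The claim follows
  from (L).
\end{proof}

\subsection{Multimodality}

Replace $y$ by $B^*y-\Gamma^*z$. This gives a model of the same type with
the same instrument spaces, in which $B^*=I$ and $\Pi^*=0$. Write
$D_j=D_j(0)$, and let $e_j$ be the $j$th unit row vector. By the rank
condition, there are linear maps $t_j=(t_{j1},\dots,t_{jp}):D_j\to\R^p$
with $t_{jj}=0$ such that
\[
  L_j=\R(e_j,0)\oplus\{(t_j(x),x)\mid x\in D_j\}.
\]
Let $X$ have rows $x_j\in D_j$, and let $T(X)$ have rows $t_j(x_j)$. Then
\begin{equation}\label{eq:chart}
  \Pi=[I+T(X)]^{-1}X=X-T(X)X+O(\|X\|^3)
\end{equation}
is a chart of $\cP$ near $0$.

Given a set $A$ of equations and a subspace $\cR\subseteq\R^q$, let $\cP'$
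consist of those $\Pi\in\cP$ whose rows $\Pi_l$ lie in $\cR$ and vanish for
$l\notin A$. Near $0$, the set $\cP'$ is described by the linear conditions
\begin{equation}\label{eq:submodel}
  x_l\in D_l\cap\cR\quad(l\in A),\qquad x_l=0\quad(l\notin A).
\end{equation}
Indeed, $X$ and $\Pi$ have the same row space, and the identity
$x_l=\Pi_l+t_l(x_l)\Pi$ shows for small $\Pi$ that $x_l=0$ if and only if
$\Pi_l=0$. The next lemma reduces our task to a least squares problem on
$\cP'$.

\begin{lemma}\label{lem:transfer}
  Let $K_g$ and $W_g$ be positive semidefinite matrices, and let
  $Q(\Pi)=\sum_g\tr(K_g\Pi W_g\Pi^T)$. Suppose that $Q|_{\cP'}$ has a
  non-degenerate local minimum $\Pi^\circ\ne0$ in the neighbourhood where
  (\ref{eq:submodel}) is valid. Then there is a non-empty open set of
  $(\Psi_g^*,M_g^*)_{g\le m}$ for which the probability of at least two
  local maxima tends to one. If all $W_g$ are equal, then this set contains
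  a point at which all $M_g^*$ are equal.
\end{lemma}
\begin{proof}
  A non-degenerate local minimum persists under small perturbations. After
  adding a small multiple of the identity to all $K_g$ and $W_g$, we may
  assume that they are positive definite. Choose a compact neighbourhood $U$
  of $\Pi^\circ$ in $\cP$ such that $0\notin U$ and $Q>Q(\Pi^\circ)$ on
  $\partial U\cap\cP'$.

  To each $K_g$, add $\lambda$ times the projection onto the coordinates
  outside $A$. To each $W_g$, add $\lambda$ times the projection onto
  $\cR^\perp$. This leaves $Q$ unchanged on $\cP'$. At every other point,
  $Q$ increases to infinity with $\lambda$. By compactness, for large
  $\lambda$,
  \begin{equation}\label{eq:trap}
    \min_{\partial U}Q>Q(\Pi^\circ).
  \end{equation}
  With these new matrices, set $M_g^*=W_g$ and
  $\Psi_g^*=\theta w_g^*K_g^{-1}$. As $\theta\to\infty$, the function
  $\theta[f^*-f^*(0)]$ converges to $Q$ uniformly on $U$. So for large
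  $\theta$, the inequality (\ref{eq:trap}) holds with $f^*$ in place of $Q$.
  It remains true under small changes of $\Psi_g^*$ and $M_g^*$, and it
  holds for $f$ with probability tending to one. Then $f$ has a local
  minimum in the interior of $U$, and (L) provides a second one outside $U$.
\end{proof}

In every case, the least squares problem will reduce to the polynomial
\[
  F(\alpha,\beta)=\alpha^2+\beta^2+
  \big(\alpha\beta-\tfrac52\alpha-\tfrac52\beta\big)^2 .
\]
Its critical points with $\alpha=\beta$ are the roots of the cubic
$\alpha(\alpha-3)(\alpha-\frac92)$. At $\alpha=\beta=\frac92$, the Hessian
has diagonal entries $10$ and off-diagonal entries $\frac72$. So this point
is a non-degenerate local minimum.

\begin{proof}[Proof of Theorem~\ref{thm:common}(ii)]
  There is a non-rigid equation $j$ that is not nested with some equation
  $k$. At a generic $\Pi^*$, neither of $D_j$ and $D_k$ contains the other,
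  and (\ref{eq:rigid}) fails for $j$. The latter means that there is an $i$
  with
  \begin{equation}\label{eq:driver}
    t_{ji}\ne0\quad\text{and}\quad D_i\not\subseteq D_j .
  \end{equation}
  We will choose vectors $c,d,d'$ and take $A=\{i,j,k\}$ and
  $\cR=\spn(c,d,d')$. The choice of $c$ uses that a real vector space is not
  the union of two proper subspaces.

  \emph{Case 1: Some $i$ as in (\ref{eq:driver}) has
    $D_j\not\subseteq D_i$.} Redefine $k=i$. Choose $c\in D_j\setminus D_i$
  with $t_{ji}(c)=-1$, and $d=d'\in D_i\setminus D_j$. Then
  \begin{equation}\label{eq:lines}
    D_j\cap\cR=\R c,\qquad D_k\cap\cR=\R d' .
  \end{equation}

  \emph{Case 2: Every $i$ as in (\ref{eq:driver}) has $D_j\subseteq D_i$.}
  Fix such an $i$. The equation $k$ does not satisfy (\ref{eq:driver}), so
  $k\ne i$ and $t_{jk}=0$. Choose $c\in D_j\setminus D_k$ with
  $t_{ji}(c)=-1$. We claim that $d$ and $d'$ can be chosen such that
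  (\ref{eq:lines}) holds and $D_i\cap\cR=\spn(c,d)$.

  If $D_i\cap D_k\not\subseteq D_j$, then any
  $d=d'\in(D_i\cap D_k)\setminus D_j$ works. Otherwise, take
  $d\in D_i\setminus D_j$ and $d'\in D_k\setminus D_j$. Then $d'\notin D_i$,
  so $D_i\cap\cR=\spn(c,d)$ and $D_j\cap\cR=\R c$. Furthermore,
  $D_k\cap\spn(c,d)$ lies in $D_j\cap\cR=\R c$, and it is zero because
  $c\notin D_k$. Hence $D_k\cap\cR=\R d'$.

  In both cases $c$ and $d$ are linearly independent, and either $d'=d$ or
  $d'\notin\spn(c,d)$. For $h>0$, there is thus a linear map
  $\pi:\R^q\to\R^2$ with
  \[
    \pi(c)=(1,0),\qquad \pi(d)=\pi(d')=(0,1/h).
  \]
  By (\ref{eq:submodel}), we obtain coordinates $(\alpha,\beta,\xi,\zeta)$
  on $\cP'$ by setting
  \[
    x_k=h\alpha\,d',\qquad x_j=h\beta\,c,\qquad
    x_i=h\alpha\,d+h\xi\,c+h^2\zeta\,d .
  \]
  In Case~1 we omit the last formula, the coordinates $\xi$ and $\zeta$, and
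  the last row of the matrix below. From (\ref{eq:chart}) we get
  $\Pi_j=h\beta c+h\beta x_i+O(h^3)$. It follows that, as $h\to0$,
  \begin{equation}\label{eq:limit}
    \begin{pmatrix}
      \pi(\Pi_k)\\ \pi(\Pi_j)/h\\ \pi(\Pi_i-\Pi_k)/h
    \end{pmatrix}
    \longrightarrow
    \begin{pmatrix}
      0&\alpha\\ \beta&\alpha\beta\\ \xi&\zeta+\varphi(\alpha,\beta,\xi)
    \end{pmatrix}
  \end{equation}
  for some quadratic form $\varphi$. The entries extend analytically to
  $h=0$, so all derivatives converge uniformly on compact sets as well.

  In the matrix on the left of (\ref{eq:limit}), subtract $\frac52$ times
  the first row from the second row. Then subtract $\frac52$ times the first
  column from the second column. The result has the form $N_1\Pi N_2$ for
  matrices $N_1$ and $N_2$ that depend only on $h$. Its squared norm is
  $Q(\Pi)=\tr(K\Pi W\Pi^T)$ with $K=N_1^TN_1$ and $W=N_2N_2^T$. As $h\to0$,
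  $Q$ converges to $F(\alpha,\beta)$ in Case~1, and in Case~2 to
  \[
    F(\alpha,\beta)+\xi^2+
    \big[\zeta+\varphi(\alpha,\beta,\xi)-\tfrac52\xi\big]^2 .
  \]
  Both limits have a non-degenerate local minimum with
  $\alpha=\beta=\frac92$. For small $h$, the function $Q|_{\cP'}$ thus has a
  non-degenerate local minimum $\Pi^\circ\ne0$ with $\|\Pi^\circ\|=O(h)$.
  Apply Lemma~\ref{lem:transfer} with $K_g=K/m$ and $W_g=W$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unequal}(ii)]
  Let $j$ be non-rigid. At a generic $\Pi^*$, there is an $i$ as in
  (\ref{eq:driver}). If $D_j\not\subseteq D_i$, then Case~1 of the previous
  proof applies. Otherwise, choose $c\in D_j$ with $t_{ji}(c)=-1$ and
  $d\in D_i\setminus D_j$. Take $A=\{i,j\}$ and $\cR=\spn(c,d)$. Coordinates
  on $\cP'$ are given by $x_j=h\beta c$ and $x_i=h\alpha d+h\xi c$.

  With $k=i$ and $d'=d$, the first two rows of (\ref{eq:limit}) have the
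  same limit as before. They yield a form $\tr(K_1\Pi W_1\Pi^T)$ that
  converges to $F(\alpha,\beta)$. The square of the first coordinate of
  $\pi(\Pi_i)/h$ is a form $\tr(K_2\Pi W_2\Pi^T)$ that converges to $\xi^2$.
  Let the remaining $K_g$ and $W_g$ be zero. For small $h$,
  Lemma~\ref{lem:transfer} applies.
\end{proof}

\subsection{Examples}

If no equation involves a response other than its own, then all equations
are rigid. Theorems~\ref{thm:common}(i) and~\ref{thm:unequal}(i) therefore
cover the univariate and multivariate Behrens-Fisher problems, as well as
seemingly unrelated regressions with any number of equations and samples.

Consider next a demand and a supply equation, both involving price and
quantity. Suppose that $q_1\ge1$ regressors occur only in the first
equation and $q_2\ge1$ only in the second. By
Proposition~\ref{prop:matching}, $1\preceq2$ if and only if $q_1=1$, and
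$2\preceq1$ if and only if $q_2=1$. There are arrows in both directions.
Hence (C) holds if and only if $\min(q_1,q_2)=1$, that is, if and only if
at least one of the equations is exactly identified.

For $\ell$ markets with $q_1,q_2\ge2$ and disjoint sets of variables, $\cP$
is a product. Taking block-diagonal matrices in the proof of
Lemma~\ref{lem:transfer} makes $Q$ a sum over the markets. Each summand
satisfies an inequality like (\ref{eq:trap}) both near its $\Pi^\circ$ and
near $0$. This gives true distributions with at least $2^\ell$ local
maxima, with probability tending to one.

Finally, take the instrumental variable model
\[
  y_1=\gamma_1z_1+\gamma_2z_2+\varepsilon_1,\qquad
  y_2=\lambda y_1+\gamma_3z_3+\varepsilon_2 .
\]
Here $D_1=\spn(z_1,z_2)$ and $D_2=\spn(\gamma_1z_1+\gamma_2z_2,\,z_3)$, so
(C) fails. Deleting $z_2$ makes both equations rigid. Adding $z_3$ to the
first equation makes them nested. Asymptotic unimodality can thus be
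restored either by imposing a restriction or by removing one. In the
enlarged model, which is of the type treated by \citet{ar}, the second
equation is still not rigid. Its likelihood stays asymptotically unimodal
when two samples differ in their error covariances alone, but it need not
do so when the moments of the regressors differ as well.

\end{document}
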